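# Sharp Relaxation Thresholds for Relaxed-Extragradient Methods with Large Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid relaxed-extragradient method of Ceng, Kien and Wong solves two implicit equations in each iteration, yet it keeps the step size restriction of the explicit extragradient method. We ask for which constant values of its relaxation parameter $\mu$ this restriction can be dropped. For solvable monotone, Lipschitz-continuous variational inequalities in Hilbert spaces, we prove that iterating the first implicit equation converges weakly for every problem and every constant step size if and only if $\mu\le 1/3$. Constraints therefore move the stability threshold of the projected $\theta$-method from $\theta=1/2$ to $\theta=2/3$. The same bound is sharp for a new strongly convergent hybrid method that also handles $N$ nonexpansive mappings. Iterating both implicit equations converges for every strongly monotone, Lipschitz-continuous problem and all sufficiently large step sizes if and only if $\mu\le 2-\tau=0.1607\ldots$, where $\tau$ is the tribonacci constant.

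**Key words.** Variational inequality, relaxed-extragradient method, hybrid method, $\theta$-method, monotone mapping, nonexpansive mapping, unconditional convergence.

**AMS subject classifications.** 47H05, 47H09, 47J20, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ satisfying
$$\langle Au-Av,u-v\rangle\ge\beta\|u-v\|^2\quad\forall u,v\in C$$
is monotone if $\beta=0$ and $\beta$-strongly-monotone if $\beta>0$. It is $k$-Lipschitz-continuous if $\|Au-Av\|\le k\|u-v\|$ on $C$. A $1$-Lipschitz-continuous mapping $S:C\to C$ is nonexpansive, and $F(S)$ stands for its fixed point set. The variational inequality problem asks for a point of
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$

There are two classical methods for monotone $A$. Korpelevich's extragradient method [11] is explicit and needs a step size $\lambda<1/k$. The proximal point method [18] is implicit and allows every $\lambda>0$. Both acquire strong convergence when combined with the hybrid projection of Haugazeau [8], as shown by Nadezhkina and Takahashi [14] and by Solodov and Svaiter [21], respectively.

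Ceng, Kien and Wong [3] made both halves of the extragradient step partly implicit:
$$\begin{cases}y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\ t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n).\end{cases}\tag{1.1}$$
They obtained the following result. Here and below, the indices of $S_n$ are read modulo $N$.

**Theorem 1.1** [3, Theorem 3.1]. Suppose that $A$ is monotone and $k$-Lipschitz-continuous, that $S_1,\dots,S_N$ are nonexpansive, and that $\Omega=\bigcap_iF(S_i)\cap VI(C,A)\ne\emptyset$. Start from $x_0=x\in C$ and complete (1.1) by
$$\begin{cases}z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n,\\ C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{1.2}$$
If $\mu_n\in(0,1]$, $\mu_n\to1$, $0<a\le\lambda_n\le b<1/k$ and $0\le\alpha_n\le c<1$, then $x_n\to P_\Omega x$.

This theorem allows only the step sizes of the explicit method. It is natural to ask *how implicit the equations (1.1) must be before the step size becomes free*. We fix $\lambda_n=\lambda>0$ and $\mu_n=\mu\in[0,1]$, and write
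$$\nu=1-\mu.$$

For (1.1)–(1.2) as it stands, no $\mu\in(0,1)$ is small enough (Theorem 4.3). We therefore study three schemes built from the same equations. The first iterates the predictor alone:
$$x_{n+1}=P_C(x_n-\lambda\mu Ax_n-\lambda\nu Ax_{n+1}).\tag{1.3}$$
The second is a new hybrid method, whose explicit term is evaluated at the previous predictor:
$$\begin{cases}y_{-1}=x_0=x\in C,\\ y_n=P_C(x_n-\lambda\mu Ay_{n-1}-\lambda\nu Ay_n),\\ z_n=\alpha_ny_n+(1-\alpha_n)S_ny_n,\\ C_n=\{z\in C:\|z_n-z\|\le\|y_n-z\|,\ \ \langle x_n-y_n,z-y_n\rangle\le\lambda\mu\langle Ay_{n-1},y_{n-1}-y_n\rangle\},\\ Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{1.4}$$
The third is the relaxed-extragradient iteration itself:
$$\begin{cases}y_n=P_C(x_n-\lambda\mu Ax_n-\lambda\nu Ay_n),\\ x_{n+1}=P_C(x_n-\lambda Ay_n-\lambda\nu Ax_{n+1}).\end{cases}\tag{1.5}$$

Scheme (1.3) is the projected $\theta$-method with $\theta=\nu$; see [6] for time discretizations of variational inequalities. Existing theory suggests the threshold $\mu=1/2$. Indeed, if $C=H$, then $w_n=x_n+\lambda\nu Ax_n$ satisfies
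$$w_{n+1}=w_n+\nu^{-1}\big((I+\lambda\nu A)^{-1}w_n-w_n\big).$$
This is the relaxed proximal point method [5], which converges weakly for $\mu<1/2$ whenever $A$ has a zero. The condition $\theta\ge1/2$ also governs the energy estimates for evolution inclusions in which the operator is evaluated at an intermediate point [9].

In this paper we show that constraints change the answer. Let $\tau=1.83928\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. For monotone continuous $A$ and a nonempty solution set, we prove the following.

(a) For every $\lambda>0$, scheme (1.3) converges weakly and scheme (1.4) converges strongly, provided that $\mu<1/3$, or that $\mu=1/3$ and $A$ is Lipschitz-continuous. For every $\mu>1/3$ and large $\lambda$, both schemes fail on the rock–paper–scissors game, and (1.3) can grow exponentially for a bounded skew-adjoint operator on $\ell^2$.

(b) If $A$ is $\beta$-strongly-monotone and Lipschitz-continuous and $\mu\le2-\tau$, then (1.5) converges strongly for every $\lambda\ge1/\beta$. For every $\mu>2-\tau$ there is such a problem on which it cycles for all large $\lambda$.

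(c) If $\mu\le3/20$, then (1.5) converges weakly for every $\lambda>0$, without strong monotonicity or Lipschitz continuity.

The thresholds in (a) and (b) are exact. We do not determine the best constant in (c); by (b), it lies between $0.15$ and $0.1608$. These are stability results. For large $\lambda$ each implicit equation costs one resolvent, and we claim no computational advantage over the proximal point method.

Sharp parameter ranges have recently been found for reflected and golden ratio methods [19, 20], which evaluate $A$ explicitly and tie the step size to its Lipschitz constant. To our knowledge, the thresholds above are new. We borrow several techniques. Testing a projection inequality at neighbouring iterates is familiar from Malitsky [12]. Reusing the previous predictor goes back to Popov [16], and hybrid cuts with memory appear in Malitsky and Semenov [13]. Our treatment of $Q_n$ is the standard one [3, 15, 21]. The use of cycles to delimit convergence regions is developed systematically in [7].

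## 2. Preliminaries

We write $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. For $w\in H$ and $y\in C$,
$$y=P_Cw\iff\langle y-w,v-y\rangle\ge0\quad\forall v\in C.\tag{2.1}$$
We also use the identity
$$2\langle y-w,v-y\rangle=\|w-v\|^2-\|y-v\|^2-\|y-w\|^2.\tag{2.2}$$

**Lemma 2.1** [10, Chapter III]. Let $A:C\to H$ be monotone and continuous.

(i) (Minty) A point $u\in C$ belongs to $VI(C,A)$ if and only if $\langle Av,u-v\rangle\le0$ for all $v\in C$. In particular, $VI(C,A)$ is closed and convex.

(ii) If $A$ is strongly monotone, then $VI(C,A)$ is a singleton.

Applying (ii) to $y\mapsto y-w+\lambda\nu Ay$ shows that $y=P_C(w-\lambda\nu Ay)$ has exactly one solution for each $w\in H$. Thus all our implicit equations are uniquely solvable for every $\lambda>0$.

**Lemma 2.2** (see [1]). (i) (Opial) Let $\emptyset\ne F\subset H$. If $\lim_n\|x_n-u\|$ exists for every $u\in F$ and $\omega_w(x_n)\subset F$, then $\{x_n\}$ converges weakly to a point of $F$.

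(ii) (Demiclosedness) If $S:C\to C$ is nonexpansive, $y_n\in C$ and $Sy_n-y_n\to0$, then $\omega_w(y_n)\subset F(S)$.

From now on $A$ is monotone and continuous, and $B=\lambda A$. We let $\sigma\ge0$ be a constant with $\langle Bu-Bv,u-v\rangle\ge\sigma\|u-v\|^2$ on $C$. The value $\sigma=0$ is always allowed. Both thresholds come from inequality (2.5) below.

**Lemma 2.3.** Let $v_0\in C$, $w_1,w_2\in H$ and $\kappa_1,\kappa_2\ge0$. For $i=1,2$, suppose that
$$v_i=P_C(w_i-\kappa_iBv_{i-1}-\nu Bv_i),$$
and put $e_i=v_i-w_i$, $d_i=v_i-v_{i-1}$ and $\Phi_i=-\langle Bv_{i-1},d_i\rangle$. Then, for all $v\in C$,
$$\kappa_i\langle Bv_{i-1},v_{i-1}-v\rangle+\nu\langle Bv_i,v_i-v\rangle\le\langle e_i,v-v_i\rangle+\kappa_i\Phi_i,\tag{2.3}$$
$$\langle e_i,d_i\rangle\le(\kappa_i+\nu)\Phi_i,\tag{2.4}$$
$$(\nu^2-\kappa_1\kappa_2)\Phi_2\le\kappa_1(\nu+\kappa_2)\Phi_1+\nu\langle e_1,d_2\rangle-\kappa_1\langle e_2,d_1+d_2\rangle-\sigma\nu\kappa_1\|d_1+d_2\|^2.\tag{2.5}$$
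If $\kappa_i=\mu$, then also
$$\langle Bv,\mu v_{i-1}+\nu v_i-v\rangle\le\langle e_i,v-v_i\rangle+\mu\Phi_i.\tag{2.6}$$

**Proof.** By (2.1),
$$\langle e_i+\kappa_iBv_{i-1}+\nu Bv_i,v-v_i\rangle\ge0.\tag{2.7}$$
This rearranges to (2.3), and monotonicity turns (2.3) into (2.6). Monotonicity also gives $\langle Bv_i,d_i\rangle\ge-\Phi_i$, so (2.3) with $v=v_{i-1}$ yields (2.4).

Let $s=d_1+d_2=v_2-v_0$. Taking $i=1$ and $v=v_2$ in (2.3), we get
$$\nu\Phi_2\le\langle e_1,d_2\rangle+\kappa_1\Phi_1+\kappa_1\langle Bv_0,s\rangle.$$
Now take $i=2$ and $v=v_0$, and use $\langle Bv_1,d_1\rangle\ge-\Phi_1$ and $\langle Bv_2,s\rangle\ge\langle Bv_0,s\rangle+\sigma\|s\|^2$. This gives
$$\nu\langle Bv_0,s\rangle\le-\langle e_2,s\rangle+\kappa_2(\Phi_1+\Phi_2)-\sigma\nu\|s\|^2.$$
Adding $\nu$ times the first inequality to $\kappa_1$ times the second proves (2.5). □

**Lemma 2.4.** In Lemma 2.3, let $\kappa_1=\kappa_2=\mu$ and $G_i=\Phi_i-\langle e_i,d_i\rangle$. Then $G_i\ge0$ and
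$$(1-2\mu)G_2\le\mu G_1-\langle e_2-e_1,\mu d_1+\nu d_2\rangle,\tag{2.8}$$
$$G_2\le\langle e_1-e_2,d_2\rangle+\mu\langle Bv_0-Bv_1,d_2\rangle.\tag{2.9}$$

**Proof.** Nonnegativity is (2.4). Since $\nu^2-\mu^2=1-2\mu$, inequality (2.5) with $\sigma=0$ reads
$$(1-2\mu)\Phi_2\le\mu\Phi_1+\nu\langle e_1,d_2\rangle-\mu\langle e_2,d_1+d_2\rangle.$$
Substituting $\Phi_i=G_i+\langle e_i,d_i\rangle$ gives (2.8). Finally, (2.7) with $i=1$ and $v=v_2$ says that $\Phi_2\le\langle e_1,d_2\rangle+\mu\langle Bv_0-Bv_1,d_2\rangle$, which is (2.9). □

**Lemma 2.5.** Let $a_n\in C$ and $b_n=P_C(w_n-\mu Ba_n-\nu Bb_n)$. Suppose that $\{b_n\}$ is bounded, $b_n-w_n\to0$, $b_n-a_n\to0$ and $\langle Ba_n,a_n-b_n\rangle\to0$. Then $\omega_w(b_n)\subset VI(C,A)$.

**Proof.** By (2.6), $\limsup_n\langle Bv,\mu a_n+\nu b_n-v\rangle\le0$ for each $v\in C$. Hence each $u\in\omega_w(b_n)\subset C$ satisfies the criterion of Lemma 2.1(i). □

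## 3. Convergence Theorems

We begin with the predictor iteration.

**Theorem 3.1.** Suppose that $A:C\to H$ is monotone and continuous, $VI(C,A)\neq\emptyset$ and $\lambda>0$. Assume one of the following:

(i) $0\le\mu<1/3$;

(ii) $\mu=1/3$ and $A$ is Lipschitz-continuous.

Then, for every $x_0\in C$, the sequence generated by (1.3) converges weakly to a point of $VI(C,A)$.

In case (i), put $K=\lambda^2\|Ax_0\|^2/(1-3\mu)$ and $\bar x_n=\frac1n\sum_{j=0}^{n-1}(\mu x_j+\nu x_{j+1})$. Then, for $n\ge1$ and $v\in C$,
$$\|x_{n+1}-x_n\|^2\le\frac{3\operatorname{dist}(x_0,VI(C,A))^2+2K}{n+1},\qquad\langle Av,\bar x_n-v\rangle\le\frac{\|x_0-v\|^2+\mu K}{2\lambda n}.\tag{3.1}$$

**Proof.** Put
$$d_n=x_{n+1}-x_n,\qquad\delta_n=d_{n+1}-d_n,\qquad\tilde x_n=\mu x_n+\nu x_{n+1},$$
$$G_n=-\langle Bx_n,d_n\rangle-\|d_n\|^2,\qquad E_n=\|d_n\|^2+2(1-2\mu)G_n.$$
Lemma 2.4 applies to $(x_n,x_{n+1},x_{n+2})$, with $e_i=d_i$ in its notation. In particular, $G_n\ge0$. The argument has four steps.

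**Step 1.** We claim that $E_0\le\lambda^2\|Ax_0\|^2$ and
$$E_{n+1}\le E_n-2(1-3\mu)G_n-(1-2\mu)\|\delta_n\|^2.\tag{3.2}$$

Indeed, $E_0\le-2\langle Bx_0,d_0\rangle-\|d_0\|^2\le\|Bx_0\|^2$. Moreover,
$$2\langle\delta_n,\mu d_n+\nu d_{n+1}\rangle=\|d_{n+1}\|^2-\|d_n\|^2+(1-2\mu)\|\delta_n\|^2,$$
so (3.2) is twice (2.8). This step uses neither Lipschitz continuity nor the existence of a solution.

**Step 2.** We claim that $\sum_nG_n<\infty$ and $\sum_n\|d_n\|^2<\infty$.

Indeed, (2.6) and (2.2) give, for $v\in C$,
$$2\langle Bv,\tilde x_n-v\rangle\le\|x_n-v\|^2-\|x_{n+1}-v\|^2-(1-2\mu)\|d_n\|^2+2\mu G_n.\tag{3.3}$$
The left side is nonnegative when $v=u\in VI(C,A)$. In case (i), summing (3.2) and then (3.3) yields
$$2\sum_nG_n\le K,\qquad\sum_n\|d_n\|^2\le3\|x_0-u\|^2+K.\tag{3.4}$$

In case (ii), let $k$ be a Lipschitz constant of $A$. By (3.2), $\sum_n\|\delta_n\|^2\le3E_0$. Since $\langle Bx_n-Bx_{n+1},d_n\rangle\le0$, inequality (2.9) gives
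$$\begin{aligned}G_{n+1}&\le-\langle\delta_n,d_n+\delta_n\rangle+\mu\langle Bx_n-Bx_{n+1},\delta_n\rangle\\&\le(1+\lambda k)\|d_n\|\|\delta_n\|\le\tfrac14\|d_n\|^2+(1+\lambda k)^2\|\delta_n\|^2.\end{aligned}$$
Summing (3.3), we therefore obtain, for every $m$,
$$\sum_{n=0}^m\|d_n\|^2\le3\|x_0-u\|^2+2\sum_{n=0}^mG_n\le3\|x_0-u\|^2+2G_0+6(1+\lambda k)^2E_0+\frac12\sum_{n=0}^m\|d_n\|^2.$$
Hence $\sum_n\|d_n\|^2<\infty$, and the bound on $G_{n+1}$ gives $\sum_nG_n<\infty$.

**Step 3.** We claim that $\{x_n\}$ converges weakly to a solution.

Indeed, for $u\in VI(C,A)$, (3.3) gives $\|x_{n+1}-u\|^2\le\|x_n-u\|^2+2\mu G_n$. By Step 2, $\lim_n\|x_n-u\|$ exists. Also $d_n\to0$ and $\langle Bx_n,x_n-x_{n+1}\rangle=G_n+\|d_n\|^2\to0$. Lemmas 2.5 and 2.2(i) now apply.

**Step 4.** We claim that (3.1) holds in case (i).

Indeed, $\{E_n\}$ is nonincreasing, so (3.4) gives
$$(n+1)\|d_n\|^2\le\sum_jE_j\le3\|x_0-u\|^2+2K$$
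for every solution $u$. The second estimate follows by summing (3.3) and using $2\sum_jG_j\le K$. □

We turn to the common solution problem of [3].

**Theorem 3.2.** Suppose that $A:C\to H$ is monotone and continuous, that $S_1,\dots,S_N:C\to C$ are nonexpansive, and that $\Omega=\bigcap_iF(S_i)\cap VI(C,A)\ne\emptyset$. Let $\lambda>0$ and $0\le\alpha_n\le c<1$, and assume (i) or (ii) of Theorem 3.1. Then (1.4) is well defined, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ all tend in norm to $x^*=P_\Omega x$.

**Proof.** Put
$$e_n=y_n-x_n,\qquad d_n=y_n-y_{n-1},\qquad h_n=x_{n+1}-x_n,$$
$$\Phi_n=-\langle By_{n-1},d_n\rangle,\qquad G_n=\Phi_n-\langle e_n,d_n\rangle\ge0.$$

**Step 1.** We claim that the iteration is well defined and that $\Omega\subset C_n\cap Q_n$.

Indeed, $C_n$ and $Q_n$ are cut out of $C$ by continuous affine inequalities, so they are closed and convex. Let $u\in\Omega$. Nonexpansiveness gives $\|z_n-u\|\le\|y_n-u\|$, and (2.6) gives $0\le\langle e_n,u-y_n\rangle+\mu\Phi_n$. Thus $u\in C_n$. We have $Q_0=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and (2.1) for the set $C_n\cap Q_n$ shows that $\Omega\subset Q_{n+1}$.

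**Step 2.** We claim that $\|x_n-x\|\le\|x^*-x\|$ and $\sum_n\|h_n\|^2<\infty$.

Indeed, the first assertion follows from Step 1. The second follows because $x_{n+1}\in Q_n$ implies $\|h_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2$.

**Step 3.** We claim that $d_n\to0$ and $G_n\to0$.

Indeed, apply (2.8) to $(y_{n-1},y_n,y_{n+1})$. Since $e_{n+1}-e_n=d_{n+1}-h_n$,
$$(1-2\mu)G_{n+1}\le\mu G_n-\langle d_{n+1},\mu d_n+\nu d_{n+1}\rangle+\langle h_n,\mu d_n+\nu d_{n+1}\rangle.$$
As $\mu\le1/3$, the middle term on the right is at most $\frac16\|d_n\|^2-\frac12\|d_{n+1}\|^2$. The last term is at most $\frac1{12}(\|d_n\|^2+\|d_{n+1}\|^2)+6\|h_n\|^2$. Consequently,
$$(1-2\mu)G_{n+1}+\tfrac5{12}\|d_{n+1}\|^2\le\mu G_n+\tfrac14\|d_n\|^2+6\|h_n\|^2.$$
Summation shows that $\sum_n\big((1-3\mu)G_n+\frac16\|d_n\|^2\big)<\infty$. This settles case (i), and gives $d_n\to0$ in case (ii). In that case (2.9) yields
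$$G_{n+1}\le\big(\|d_{n+1}-h_n\|+\lambda k\|d_n\|\big)\|d_{n+1}\|\to0.$$

**Step 4.** We claim that $e_n\to0$, $z_n-y_n\to0$ and $\omega_w(x_n)\subset\Omega$.

Indeed, $x_{n+1}\in C_n$ gives $\langle e_n,e_n-h_n\rangle\le\mu\Phi_n$, and hence
$$\|e_n\|^2\le\mu G_n+\|e_n\|(\|h_n\|+\|d_n\|).$$
Thus $e_n\to0$ and $\Phi_n\to0$. By Lemma 2.5, $\omega_w(x_n)=\omega_w(y_n)\subset VI(C,A)$.

The other inequality defining $C_n$ gives
$$(1-c)\|S_ny_n-y_n\|\le\|z_n-y_n\|\le2\|y_n-x_{n+1}\|\to0.$$
Fix $l\in\{1,\dots,N\}$. For each $n$ choose $m\in\{n,\dots,n+N-1\}$ with $m\equiv l\pmod N$. Then
$$\|S_ly_n-y_n\|\le2\|y_m-y_n\|+\|S_my_m-y_m\|\to0,$$
and Lemma 2.2(ii) proves the claim.

**Step 5.** We claim that $x_n\to x^*$.

Indeed, Step 2 implies $\|x_n-x^*\|^2\le2\langle x_n-x^*,x-x^*\rangle$. The upper limit of the right side equals $2\langle u-x^*,x-x^*\rangle$ for some $u\in\omega_w(x_n)\subset\Omega$. This is nonpositive by (2.1). By Step 4, $\{y_n\}$ and $\{z_n\}$ have the same limit. □

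For the two-stage scheme (1.5), put $D=\nu^2-\mu=1-3\mu+\mu^2$ and
$$\eta=D^2-(1-\nu^2)=\nu\big[(2-\mu)^3-(2-\mu)^2-(2-\mu)-1\big].$$
On $[0,2-\tau]$ we have $0.54<D\le1$ and $\eta\ge0$, with $\eta=0$ only at $\mu=2-\tau$.

**Theorem 3.3.** Suppose that $A:C\to H$ is monotone and continuous and $\lambda>0$. Let $\{x_n\}$, $\{y_n\}$ be generated by (1.5) from $x_0\in C$.

(i) If $0\le\mu\le3/20$ and $VI(C,A)\ne\emptyset$, then both sequences converge weakly to the same point of $VI(C,A)$.

(ii) If $0\le\mu\le2-\tau$, $A$ is $\beta$-strongly-monotone and Lipschitz-continuous, and $\lambda\ge1/\beta$, then both sequences converge strongly to the unique solution.

(iii) If $0\le\mu<2-\tau$ and $C$ has finite diameter $R$, then
$$\limsup_{n\to\infty}\ \sup_{v\in C}\langle Av,\mu x_n+\nu y_n-v\rangle\le\Big(1+\frac{2\mu}\eta\Big)\frac{R^2}\lambda.$$

**Proof.** Put $e_n=y_n-x_n$, $h_n=x_{n+1}-x_n$ and
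$$p_n=\langle Bx_n,x_n-y_n\rangle,\qquad q_n=\langle By_n,y_n-x_{n+1}\rangle,\qquad W_n=Dp_n+\tfrac12\|e_n\|^2.$$
By (2.4), $p_n\ge\|e_n\|^2$.

**Step 1.** We claim that
$$Dq_n\le(1-\nu^2)p_n+\nu\langle e_n,h_n-e_n\rangle-\mu(1+\sigma\nu)\|h_n\|^2,\tag{3.5}$$
$$W_{n+1}\le q_n+\tfrac12\|e_n-\mu h_n\|^2,\tag{3.6}$$
and that every $u\in VI(C,A)$ satisfies
$$(1+2\sigma\nu)\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\|h_n\|^2+2q_n.\tag{3.7}$$

Indeed, apply Lemma 2.3 to $(x_n,y_n,x_{n+1})$ with $w_1=w_2=x_n$ and $(\kappa_1,\kappa_2)=(\mu,1)$. Then (2.5) is (3.5). For $i=2$ and $v=u$, the left side of (2.3) is at least $\sigma\nu\|x_{n+1}-u\|^2$, so (2.2) gives (3.7).

Next apply (2.5), with $\sigma=0$, to $(y_n,x_{n+1},y_{n+1})$, where $(w_1,w_2)=(x_n,x_{n+1})$ and $(\kappa_1,\kappa_2)=(1,\mu)$:
$$\begin{aligned}Dp_{n+1}&\le q_n+\nu\langle h_n,e_{n+1}\rangle-\langle e_{n+1},e_{n+1}+h_n-e_n\rangle\\&=q_n+\langle e_{n+1},e_n-\mu h_n\rangle-\|e_{n+1}\|^2.\end{aligned}$$
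Young's inequality now gives (3.6).

**Step 2.** We claim that (i) holds, and that in this case $\sum_n(p_n+\|h_n\|^2)<\infty$.

Indeed, take $\sigma=0$, fix a solution $u$, and let $V_n=W_n+(D-\frac12)\|x_n-u\|^2\ge0$. By (3.6) and (3.7),
$$V_{n+1}-V_n\le2Dq_n-Dp_n-\mu\langle e_n,h_n\rangle+\big(\tfrac12\mu^2-D+\tfrac12\big)\|h_n\|^2.$$
Put $\gamma=D-2(1-\nu^2)=1-7\mu+3\mu^2$, and note that $\gamma+2\nu=3D$. Inserting (3.5), we find
$$V_{n+1}-V_n\le-\gamma(p_n-\|e_n\|^2)-\Big[3D\|e_n\|^2-(2-3\mu)\langle e_n,h_n\rangle+\tfrac12\nu^2\|h_n\|^2\Big].$$
For $0\le\mu\le3/20$ we have $\gamma>0$ and
$$6D\nu^2-(2-3\mu)^2=2-18\mu+39\mu^2-30\mu^3+6\mu^4\ge2-18\mu+34\mu^2>0.$$
So the quadratic form in brackets is positive definite. It follows that $\{V_n\}$ converges and that $\sum_n(p_n+\|h_n\|^2)<\infty$. In particular $e_n\to0$ and $W_n\to0$, so $\lim_n\|x_n-u\|$ exists. Lemma 2.5, with $a_n=w_n=x_n$ and $b_n=y_n$, and Lemma 2.2(i) give (i).

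**Step 3.** We claim that, under the assumptions of (ii), $\{p_n\}$ is bounded and $e_n,h_n\to0$.

Indeed, by Step 2 we may assume $3/20\le\mu\le2-\tau$. Then $0.83<\nu\le0.85$ and $0.54<D<0.58$. Since $\lambda\beta\ge1$, we may take $\sigma=1$. Combine (3.5) with (3.6), and use $\eta\ge0$, $p_n\ge\|e_n\|^2$ and $\eta+\nu=D(1+D)$. This gives
$$\begin{aligned}W_{n+1}-W_n&\le-\frac\eta Dp_n-\frac\nu D\|e_n\|^2+\Big(\frac\nu D-\mu\Big)\langle e_n,h_n\rangle-\Big(\frac{\mu(1+\nu)}D-\frac{\mu^2}2\Big)\|h_n\|^2\\&\le-\Big[\tfrac32\|e_n\|^2-\tfrac32\|e_n\|\|h_n\|+\tfrac25\|h_n\|^2\Big].\end{aligned}$$
The last form is positive definite because $9/4<12/5$. Since $W_n\ge Dp_n\ge0$, the claim follows.

**Step 4.** We claim that (ii) holds.

Indeed, Step 3 and (3.5) show that $\{q_n\}$ is bounded above. Hence (3.7), with $\sigma=1$, shows that $\{x_n\}$ is bounded. Then $\{y_n\}$ is bounded, and so is $\{By_n\}$ by Lipschitz continuity. Therefore $q_n=\langle By_n,e_n-h_n\rangle\to0$. Taking upper limits in (3.7) gives $x_n\to u$, and then $y_n\to u$.

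**Step 5.** We claim that (iii) holds.

Indeed, each of $e_n$, $h_n-e_n$ and $e_n-\mu h_n=y_n-(\nu x_n+\mu x_{n+1})$ is a difference of two points of $C$. So (3.5) and (3.6) give
$$D^2p_{n+1}\le(1-\nu^2)p_n+2R^2.$$
As $\eta>0$, we obtain $\limsup_np_n\le2R^2/\eta$. By (2.6), the supremum in (iii) is at most $(R^2+\mu p_n)/\lambda$. □

## 4. Sharpness Theorems

We denote standard basis vectors by $\varepsilon_j$. Let $C$ be the unit simplex of a Euclidean space, and let $w\in C$. Since $C$ has diameter $\sqrt2$, testing (2.1) at the vertices shows that
$$\lambda(f_j-f_i)\ge2\ \ \forall j\ne i\quad\Longrightarrow\quad P_C(w-\lambda f)=\varepsilon_i.\tag{4.1}$$
Our implicit equations have unique solutions, so in each example it suffices to verify a proposed solution.

**Theorem 4.1.** Let $1/3<\mu\le1$.

(i) Let $C$ be the unit simplex of $\mathbb R^3$, and let $A$ be the rock–paper–scissors matrix $A\varepsilon_i=\varepsilon_{i+2}-\varepsilon_{i+1}$, with indices modulo $3$. Let $x_0=\varepsilon_0$ and $\lambda\ge4/(3\mu-1)$. Then (1.3) cycles through the three vertices, while (1.4) with $S_i=I$ gives $x_n=\varepsilon_0\notin VI(C,A)$ for all $n$.

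(ii) There exist $\rho>1$, a bounded skew-adjoint operator $A$ on $\ell^2(\mathbb Z)$, a closed convex set $C$ with $0\in VI(C,A)$, and $x_0\in C$, such that (1.3) gives $\|x_n\|=\rho^n$ for all sufficiently large $\lambda$.

**Proof.** (i) The matrix is skew-symmetric, hence monotone, and the barycentre is a solution. The vertex $\varepsilon_0$ is not a solution, because $\langle A\varepsilon_0,\varepsilon_1-\varepsilon_0\rangle=-1$. The vector
$$f=\mu A\varepsilon_i+\nu A\varepsilon_{i+1}=\nu\varepsilon_i-\mu\varepsilon_{i+1}+(\mu-\nu)\varepsilon_{i+2}$$
satisfies $f_i-f_{i+1}=1$ and $f_{i+2}-f_{i+1}=3\mu-1$. By (4.1), $P_C(w-\lambda f)=\varepsilon_{i+1}$ for every $w\in C$.

Thus $x_n=\varepsilon_n$ in (1.3), and $y_n=\varepsilon_{n+1}$ in (1.4). In the latter scheme $z_n=y_n$ and $\lambda\mu\langle Ay_{n-1},y_{n-1}-y_n\rangle=\lambda\mu\ge2$. Hence $C_n=C$, and induction gives $Q_n=C$ and $x_n=\varepsilon_0$.

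(ii) Since $2\mu>\nu$, there is $a\in(0,1)$ with $\mu(1+a)>\nu$. Define
$$A\varepsilon_i=\varepsilon_{i-1}-\varepsilon_{i+1}+a(\varepsilon_{i+2}-\varepsilon_{i-2}),\qquad C=\overline{\operatorname{conv}}\{\rho^j\varepsilon_j:j\in\mathbb Z\}.$$
For $\rho>1$ we have $0\in C$, and hence $0\in VI(C,A)$. Put $f=\mu A\varepsilon_0+\nu\rho A\varepsilon_1$ and $m_j=\rho^jf_j-\rho f_1$. Outside $\{-2,\dots,3\}$ we have $m_j=\rho\mu$. At $\rho=1$, the values of $m_j$ for $j=-2,-1,0,2,3$ are
$$\mu(1-a),\qquad2\mu-\nu a,\qquad1,\qquad\mu(1+a)-\nu,\qquad\mu+\nu a.$$
All are positive, so we can fix $\rho>1$ with $m=\inf_{j\ne1}m_j>0$. If $\lambda\ge(1+\rho^2)/m$, then
$$\langle\rho\varepsilon_1-\varepsilon_0+\lambda f,\rho^j\varepsilon_j-\rho\varepsilon_1\rangle\ge-1-\rho^2+\lambda m\ge0\qquad(j\ne1).$$
By (2.1), scheme (1.3) sends $\varepsilon_0$ to $\rho\varepsilon_1$. Shifting all indices by $n$ and multiplying these inequalities by $\rho^{2n}$ shows that it sends $\rho^n\varepsilon_n$ to $\rho^{n+1}\varepsilon_{n+1}$. □

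**Theorem 4.2.** Let $2-\tau<\mu\le1$, and let $C$ be the unit simplex of $\mathbb R^6$. There are a strongly monotone linear mapping $A$ and $x_0\in C$ such that, for all sufficiently large $\lambda$, the sequence $x_0,y_0,x_1,y_1,\dots$ of (1.5) cycles through the six vertices. Moreover, $\sup_{v\in C}\langle Av,\mu x_n+\nu y_n-v\rangle$ is bounded below by a positive number independent of $n$ and $\lambda$.

**Proof.** Read indices modulo $6$. Let $M$ commute with the shift $\varepsilon_i\mapsto\varepsilon_{i+2}$ and satisfy
$$M\varepsilon_0=(0,-p,r,w,-r,q),\qquad M\varepsilon_1=(p,0,-q,s,-w,-s).$$
Then $M$ is skew-symmetric and $M\varepsilon_2=(-r,q,0,-p,r,w)$. Put $f=\mu M\varepsilon_0+\nu M\varepsilon_1$ and $g=M\varepsilon_1+\nu M\varepsilon_2$. We choose the parameters so that $f_1$ and $g_2$ are the strictly smallest coordinates of $f$ and $g$:
$$(p,q,r,s,w)=\begin{cases}(\tau^2,\tau,\tau^3,1,-1)&\text{if }2-\tau<\mu\le1/4,\\(10,5,8,3,0)&\text{if }1/4<\mu\le1.\end{cases}$$
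Let $a=\mu(\tau^2+\tau)-\nu$ and $b=\tau+1-\nu\tau^2$. Both are strictly increasing in $\mu$ and vanish at $\mu=2-\tau$, because $\tau^3=\tau^2+\tau+1$. Hence $a,b>0$. The ten relevant differences are as follows.

| Difference | Formula | $\mu\le1/4$ | $\mu>1/4$ |
|---|---|---|---|
| $f_0-f_1$ | $p$ | $\tau^2$ | $10$ |
| $f_2-f_1$ | $\mu(p+r)-\nu q$ | $\tau a$ | $18\mu-5\nu$ |
| $f_3-f_1$ | $\mu(p+w)+\nu s$ | $\mu(\tau^2-1)+\nu$ | $10\mu+3\nu$ |
| $f_4-f_1$ | $\mu(p-r)-\nu w$ | $\nu-\mu(\tau+1)$ | $2\mu$ |
| $f_5-f_1$ | $\mu(p+q)-\nu s$ | $a$ | $15\mu-3\nu$ |
| $g_0-g_2$ | $p+q-\nu r$ | $\tau b$ | $15-8\nu$ |
| $g_1-g_2$ | $(1+\nu)q$ | $(1+\nu)\tau$ | $5+5\nu$ |
| $g_3-g_2$ | $q+s-\nu p$ | $b$ | $8-10\nu$ |
| $g_4-g_2$ | $q-w+\nu r$ | $\tau+1+\nu\tau^3$ | $5+8\nu$ |
| $g_5-g_2$ | $q-s+\nu w$ | $\mu-(2-\tau)$ | $2$ |

All entries are positive in the indicated ranges. They remain positive when $M$ is replaced by $A=M+\beta I$ with $\beta>0$ small. We fix such a $\beta$ and form $f,g$ with $A$ from now on.

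For large $\lambda$, (4.1) shows that $x_0=\varepsilon_0$ produces $y_0=\varepsilon_1$ and $x_1=\varepsilon_2$. By shift invariance, $x_n=\varepsilon_{2n}$ and $y_n=\varepsilon_{2n+1}$.

Finally, $z=\mu\varepsilon_0+\nu\varepsilon_1$ is not a solution, since $\langle Az,\varepsilon_1-z\rangle=\mu(f_1-f_0)<0$. By Lemma 2.1(i), $\sup_{v\in C}\langle Av,z-v\rangle>0$. Shift invariance gives the last assertion. □

The next result explains why we replaced (1.1)–(1.2) by (1.4).

**Theorem 4.3.** Let $0<\mu<1$, $0\le\alpha<1$, $\lambda>0$ and $C=\mathbb R^3_+$. There are a skew-symmetric matrix $A$ and $x\in C$ for which (1.1)–(1.2), with $\lambda_n=\lambda$, $\mu_n=\mu$, $\alpha_n=\alpha$ and $S_i=I$, either meets an empty set $C_n\cap Q_n$ or does not converge to $P_{VI(C,A)}x$.

**Proof.** Choose $0<\delta\le\min\{(1-\alpha)/2,\sqrt{\nu/\mu}\}$, and put $b=1/(\mu\delta)$ and $x=\delta\varepsilon_1$. Define $B=\lambda A$ by
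$$B\varepsilon_1=b(\nu\varepsilon_3-\varepsilon_2),\qquad B\varepsilon_2=b\varepsilon_1-\varepsilon_3,\qquad B\varepsilon_3=\varepsilon_2-b\nu\varepsilon_1.$$
The vectors
$$\varepsilon_2-x+\mu Bx+\nu B\varepsilon_2=(\nu b-\delta)\varepsilon_1,\qquad\varepsilon_3-x+B\varepsilon_2+\nu B\varepsilon_3=\Big(\frac{1+\nu}\delta-\delta\Big)\varepsilon_1+\nu\varepsilon_2$$
are nonnegative and are orthogonal to $\varepsilon_2$ and $\varepsilon_3$, respectively. By (2.1), $y_0=\varepsilon_2$ and $t_0=\varepsilon_3$. Hence every $z\in C_0$ satisfies
$$\|z-x\|\ge\tfrac12\|z_0-x\|=\tfrac12(1-\alpha)\sqrt{1+\delta^2}>\delta.$$
As long as the iterates exist, $x_{n+1}\in Q_n$ makes $\|x_n-x\|$ nondecreasing, so $\|x_n-x\|\ge\|x_1-x\|>\delta$ for $n\ge1$. But $0\in VI(C,A)$, so $\|P_{VI(C,A)}x-x\|\le\delta$. □

## 5. Applications

We first regard (1.3) as a time discretization, with time step $\lambda$, of the evolution variational inequality
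$$u(0)=x_0\in C,\qquad u(t)\in C,\qquad\langle u'(t)+Au(t),v-u(t)\rangle\ge0\quad\forall v\in C,\ \text{for a.e. }t>0.\tag{5.1}$$
If $A:C\to H$ is monotone and continuous, then its sum with the normal cone of $C$ is maximal monotone [17, Theorem 3]. By [2, Theorem 3.1], problem (5.1) therefore has a unique Lipschitz-continuous solution, and $\|u'(t)\|\le\|Ax_0\|$ almost everywhere.

For the backward Euler scheme $\mu=0$, an error bound of order $\sqrt\lambda$ free of Lipschitz constants is classical [4]. We determine exactly which projected $\theta$-methods share this property.

**Theorem 5.1.** Let $A:C\to H$ be monotone and continuous, let $u$ solve (5.1), and let $U$ be the piecewise linear function with $U(n\lambda)=x_n$, where $\{x_n\}$ is generated by (1.3). If $0\le\mu\le1/3$, then
$$\|U(t)-u(t)\|\le\|Ax_0\|\sqrt{5\lambda t}\qquad\forall\lambda>0,\ t\ge0.$$
For each $\mu\in(1/3,1]$, including the Crank–Nicolson value $\mu=1/2$, this estimate is false in general, whatever constant replaces $5$.

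**Proof.** Let $\mu\le1/3$ and $r=\|Ax_0\|$, and keep the notation of the proof of Theorem 3.1. Step 1 of that proof gives $E_n\le\lambda^2r^2$. Hence $\|d_n\|\le\lambda r$ and, as $\mu\le1-2\mu$, also $2\mu G_n\le\lambda^2r^2$. Since $\tilde x_n=x_{n+1}-\mu d_n$, inequality (2.6) can be written as
$$\lambda\langle Av,\tilde x_n-v\rangle\le\langle d_n,v-\tilde x_n\rangle+\mu G_n.$$
For almost every $t\in(n\lambda,(n+1)\lambda)$, take $v=u(t)$ here and $v=\tilde x_n$ in (5.1). As $U'=d_n/\lambda$, we get $\langle U'-u',\tilde x_n-u\rangle\le\mu G_n/\lambda$. Therefore
$$\frac d{dt}\|U-u\|^2\le\frac{2\mu G_n}\lambda+2\|U'-u'\|\,\|U-\tilde x_n\|\le\lambda r^2+2(2r)(\lambda r)=5\lambda r^2.$$
Integration proves the estimate.

For $\mu>1/3$, the example of Theorem 4.1(ii) has $\|U(n\lambda)\|=\rho^n$, while $\|u(n\lambda)\|\le1+n\lambda\|Ax_0\|$. So the error grows exponentially. □

A mapping $T:C\to C$ is pseudocontractive if $I-T$ is monotone. We close with a counterpart of [3, Theorem 4.5] that needs neither a Lipschitz condition nor a bound on the step size.

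**Theorem 5.2.** Suppose that $T:C\to C$ is continuous and pseudocontractive, that $S_1,\dots,S_N:C\to C$ are nonexpansive, and that $\Omega=\bigcap_iF(S_i)\cap F(T)\ne\emptyset$. If $\lambda>0$, $0\le\mu<1/3$ and $0\le\alpha_n\le c<1$, then the three sequences generated by (1.4) with $A=I-T$ tend in norm to $P_\Omega x$.

**Proof.** The mapping $A$ is monotone and continuous, and $F(T)\subset VI(C,A)$. Conversely, if $u\in VI(C,A)$, then the choice $v=Tu$ gives $-\|u-Tu\|^2\ge0$. Thus $VI(C,A)=F(T)$, and Theorem 3.2 applies. □

## References

[1] H. H. BAUSCHKE AND P. L. COMBETTES, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[2] H. BRÉZIS, Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

[3] L.-C. CENG, B. T. KIEN, AND N. C. WONG, Convergence analysis of a hybrid relaxed-extragradient method for monotone variational inequalities and fixed point problems, Taiwanese J. Math., 12 (2008).

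[4] M. G. CRANDALL AND T. M. LIGGETT, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math., 93 (1971), pp. 265-298.

[5] J. ECKSTEIN AND D. P. BERTSEKAS, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program., 55 (1992), pp. 293-318.

[6] R. GLOWINSKI, J.-L. LIONS, AND R. TRÉMOLIÈRES, Numerical Analysis of Variational Inequalities, North-Holland, Amsterdam, 1981.

[7] B. GOUJAUD, A. DIEULEVEUT, AND A. TAYLOR, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett., 7 (2023), pp. 2485-2490.

[8] Y. HAUGAZEAU, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[9] P. KALITA, Semidiscrete variable time-step θ-scheme for nonmonotone evolution inclusion, arXiv:1402.3721, 2014.

[10] D. KINDERLEHRER AND G. STAMPACCHIA, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

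[11] G. M. KORPELEVICH, The extragradient method for finding saddle points and other problems, Matecon, 12 (1976), pp. 747-756.

[12] YU. MALITSKY, Projected reflected gradient methods for monotone variational inequalities, SIAM J. Optim., 25 (2015), pp. 502-520.

[13] YU. V. MALITSKY AND V. V. SEMENOV, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim., 61 (2015), pp. 193-202.

[14] N. NADEZHKINA AND W. TAKAHASHI, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, SIAM J. Optim., 16 (2006), pp. 1230-1241.

[15] K. NAKAJO AND W. TAKAHASHI, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl., 279 (2003), pp. 372-379.

[16] L. D. POPOV, A modification of the Arrow-Hurwicz method for search of saddle points, Math. Notes, 28 (1980), pp. 845-848.

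[17] R. T. ROCKAFELLAR, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc., 149 (1970), pp. 75-88.

[18] R. T. ROCKAFELLAR, Monotone operators and the proximal point algorithm, SIAM J. Control Optim., 14 (1976), pp. 877-898.

[19] Y. SHEHU, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

[20] S. SOE, M. K. TAM, AND V. VETRIVEL, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975, 2026.

[21] M. V. SOLODOV AND B. F. SVAITER, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program., 87 (2000), pp. 189-202.
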